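# EQUIDISTRIBUTION OF TRIAL SWAPS: A PROOF BY ONE COUNTING ARGUMENT

Claude

*Autonomous unpublished manuscript*

*Abstract.* The trial-swap method randomizes a presence–absence matrix while preserving its row and column totals. For every matrix with at least two rows and two columns, except the two 2 × 2 checkerboards, its output converges to the uniform distribution. The difficult part is to show that swaps lead from any matrix to any other with the same totals. This is usually done through a canonical matrix or through alternating cycles. We give a self-contained proof of convergence that needs neither: counting the presences at the sites of one species supplies the next swap of a direct route. The same count shows that sum-of-squares reduction, run on nonnegative integer matrices with uniformly chosen submatrices, stops with probability 1 whenever the totals admit a presence–absence matrix.

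## INTRODUCTION

Tests of species co-occurrence often compare an observed species-by-site matrix with random matrices in which each species keeps its frequency and each site its richness (Connor and Simberloff 1979). The random matrices are commonly produced by *swaps*, which replace one of the two *checkerboard* submatrices

$$
\begin{pmatrix}1&0\\0&1\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}0&1\\1&0\end{pmatrix}
$$

by the other. Stopping after a prescribed number of successful swaps generally favors some matrices over others (Gotelli and Entsminger 2001). The main theorem of Miklós and Podani (2004) is that, with one trivial exception, the bias vanishes in the limit if unsuccessful trials are counted too. They credit the result to Kannan et al. (1999; see also Besag and Clifford 1989) and prove it by identifying the process as a Metropolis chain.

The substance of the theorem is that every matrix can be reached, which is the interchange theorem of Ryser (1957). Its standard proofs fall into two groups. Those in the first group sort the columns by their totals, use swaps to push the 1's of a row into the richest columns, delete that row, and continue with the revised totals (Ryser 1957, Havel 1955, Hakimi 1962). The start and the target are both brought to the resulting canonical matrix, and one of the two routes is then reversed. Those in the second group decompose the difference of the two matrices into alternating cycles and shorten the cycles one at a time. Depending on the entry at a chord of the cycle, the shortening swap is made either in the start or in the target (e.g., Erdős et al. 2013: Lemma 3.5). For reachability, Miklós and Podani (2004) refer to Brualdi (1980) and to their appendix on the Havel–Hakimi theorem. Recent work on rapid mixing and on new samplers also takes Ryser's theorem as an input (Fu et al. 2026, Nie et al. 2026).

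We show that both constructions can be dropped. A single rule, with no case distinction, takes the start directly to the target, and a classical averaging argument then gives convergence. The complete proof is in Appendix A and uses no cited result. Appendix B applies the same rule to sum-of-squares reduction, for which Miklós and Podani gave a separate proof.

## SWAPPING TOWARD A PRESCRIBED MATRIX

Fix the row and column totals of an $n\times m$ matrix of 0's and 1's, with $n,m\ge2$. (With one row or one column, the totals determine the matrix.) Let $\Omega$ be the set of all 0–1 matrices with these totals, $N$ their number, and $L$ the number of 1's in each.

Suppose that $A\in\Omega$ is to be turned into $B\in\Omega$. Call a cell *wrong* if the two matrices differ there, and call the first row containing a wrong cell the *working row*. We make no attempt to improve the working row. Instead, we use it to correct the rows below it.

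Table 1 illustrates this with two of the 3 × 3 matrices considered by Miklós and Podani (2004). The first swap corrects row 3, although it spoils a previously correct cell of the working row. The second corrects row 2, and the column totals then force row 1 to be correct as well.

TABLE 1. A route between two matrices with row and column totals (1,2,1). Wrong cells are underlined. The number of wrong cells below row 1 falls from 4 to 2 to 0.

$$
A=\begin{pmatrix}\underline0&\underline1&0\\ \underline1&1&\underline0\\ 0&\underline0&\underline1\end{pmatrix}
\longrightarrow
\begin{pmatrix}\underline0&0&\underline1\\ \underline1&1&\underline0\\ 0&1&0\end{pmatrix}
\longrightarrow
\begin{pmatrix}1&0&0\\ 0&1&1\\ 0&1&0\end{pmatrix}=B
$$

The reason such swaps exist can be put in ecological terms. Consider the sites currently occupied by the species in the working row. That species has more presences at these sites than it has in the target, so another species has too few there and too many elsewhere. Move one misplaced presence of the second species to one of these sites where it is missing, and move the first species the opposite way. The latter move is always possible, because the first species is present at all of these sites and at no others. This gives the interchange theorem in the following form (Appendix A).

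**Lemma.** *Any $A\in\Omega$ can be turned into any $B\in\Omega$ by at most $L$ swaps.*

## CONVERGENCE OF THE RANDOMIZATION ALGORITHMS

### *Algorithm 1: trial swap*

A *position* is a pair of rows together with a pair of columns, so there are $K=\binom n2\binom m2$ positions. A *trial* selects a position uniformly and independently of the past. It swaps the submatrix in that position if it is a checkerboard, and otherwise does nothing. Let $p_t(A)$ be the probability that the matrix after $t$ trials is $A$.

**Theorem.** *Let $n,m\ge2$, and let $\Omega$ be nonempty. Unless the row totals and the column totals are both $(1,1)$,*

$$
\lim_{t\to\infty}p_t(A)=\frac1N\qquad\text{for every }A\in\Omega,
$$

*whatever the initial matrix or initial distribution on $\Omega$.*

The exception is necessary, since in that case the process alternates between the two checkerboards. Because the initial distribution is arbitrary, the theorem also covers trial swaps run after either of the fast initializations of Miklós and Podani (2004).

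### *Algorithm 2: sum-of-squares reduction*

This procedure starts from a nonnegative integer matrix with the prescribed totals. A *quasi-swap* is the replacement

$$
\begin{pmatrix}a&b\\c&d\end{pmatrix}\longrightarrow
\begin{pmatrix}a-1&b+1\\c+1&d-1\end{pmatrix},
\qquad a+d-b-c\ge2,
$$

with the two columns taken in either order. We require $a,d\ge1$, so that the entries remain nonnegative. Each step selects a position as in a trial and performs the quasi-swap there if one is allowed. The procedure stops on reaching a matrix of 0's and 1's.

**Proposition.** *Let $n,m\ge2$ and $B\in\Omega$. Any nonnegative integer matrix with the totals of $B$ can be turned into $B$ by at most $L$ quasi-swaps. Started from any such matrix, the procedure just described stops with probability 1.*

The rule is the same as for the Lemma, except that the sites where the working species is present are replaced by those where it is most abundant (Appendix B).

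## CONCLUDING REMARKS

The classical proofs of the interchange theorem are themselves elementary, so the simplification is best measured by what is removed. There is no sorting, no induction on submatrices with revised totals, no canonical matrix, and no cycle or chord. The target is never modified, and one decreasing count proves termination. The rule also gives the bound $L$ in place of the bound $2L$ of Miklós and Podani (2004), and it serves for both algorithms.

Several ingredients have precedents. The bound $L$ is not new: it follows from the exact formula for swap distance in terms of cycle decompositions (Walkup 1965, Erdős et al. 2013). Finding an exchange by comparing totals is familiar from the Havel–Hakimi argument and from Krause's (1996) proof of the Gale–Ryser theorem. The closest relative of the working row is the vertex kept fixed while an alternating cycle is processed in Erdős et al. (2013), or the "cornerstone" of Erdős et al. (2017). The averaging step goes back to Markov and Doeblin (see Kemeny and Snell 1960). The contribution here is to count over all the columns occupied by the working row, which guarantees a checkerboard and makes the cycle unnecessary.

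Like the original theorem, our result concerns the limit, and the rate implicit in the proof is too weak to guide run lengths. A polynomial mixing bound for the lazy version of the process, obtained by much deeper methods, is given by Fu et al. (2026).

## LITERATURE CITED

Besag, J., and P. Clifford. 1989. Generalized Monte Carlo significance tests. Biometrika 76:633–642.

Brualdi, R. A. 1980. Matrices of zeros and ones with fixed row and column sum vectors. Linear Algebra and its Applications 33:159–231.

Connor, E. F., and D. Simberloff. 1979. The assembly of species communities: chance or competition? Ecology 60:1132–1140.

Erdős, P. L., Z. Király, and I. Miklós. 2013. On the swap-distances of different realizations of a graphical degree sequence. Combinatorics, Probability and Computing 22:366–383. Numbering as in arXiv:1205.2842.

Erdős, P. L., T. R. Mezei, and I. Miklós. 2017. Efficiently sampling the realizations of irregular, but linearly bounded bipartite and directed degree sequences. arXiv:1712.01709.

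Fu, W., Q. Qin, and G. Wang. 2026. Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636.

Gotelli, N. J., and G. L. Entsminger. 2001. Swap and fill algorithms in null model analysis: rethinking the knight's tour. Oecologia 129:281–291.

Hakimi, S. L. 1962. On realizability of a set of integers as degrees of the vertices of a linear graph. I. Journal of the Society for Industrial and Applied Mathematics 10:496–506.

Havel, V. 1955. A remark on the existence of finite graphs. [In Czech.] Časopis pro pěstování matematiky 80:477–480.

Kannan, R., P. Tetali, and S. Vempala. 1999. Simple Markov-chain algorithms for generating bipartite graphs and tournaments. Random Structures and Algorithms 14:293–308.

Kemeny, J. G., and J. L. Snell. 1960. Finite Markov chains. Van Nostrand, Princeton, New Jersey, USA.

Krause, M. 1996. A simple proof of the Gale–Ryser theorem. American Mathematical Monthly 103:335–337.

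Miklós, I., and J. Podani. 2004. Randomization of presence–absence matrices: comments and new algorithms. Ecology 85:86–92.

Nie, Z., G. Wang, and P. Zhang. 2026. The Snake algorithm: a rejection-free sampler for binary matrices with fixed margins. arXiv:2608.17531.

Ryser, H. J. 1957. Combinatorial properties of matrices of zeros and ones. Canadian Journal of Mathematics 9:371–377.

Walkup, D. W. 1965. Minimal interchanges of (0,1)-matrices and disjoint circuits in a graph. Canadian Journal of Mathematics 17:831–838.

## APPENDIX A

### *Proof that trial swaps converge to the uniform distribution*

*Proof of the Lemma.* Suppose that $A=(a_{ij})$ and $B=(b_{ij})$ differ. Let $i$ be the working row, that is, the first row in which they differ. Let $S$ be the set of columns in which row $i$ of $A$ has its 1's.

Row $i$ of $B$ is a different row with the same total, so it has fewer 1's in $S$. But the columns of $S$ together contain equally many 1's in the two matrices. Hence some row $k$ has fewer 1's inside $S$ in $A$ than in $B$, and therefore more outside $S$. The rows above $i$ are correct, so $k>i$. Choose

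$$
j\in S\ \text{ with }\ a_{kj}=0,\ b_{kj}=1,
\qquad
l\notin S\ \text{ with }\ a_{kl}=1,\ b_{kl}=0 .
$$

By the definition of $S$, we have $a_{ij}=1$ and $a_{il}=0$. Thus rows $i,k$ and columns $j,l$ form a checkerboard in $A$. Swapping it corrects two cells of row $k$ and otherwise changes only row $i$.

Repeat as long as $A\ne B$. The working row never moves upward, so the number of wrong cells below it (taken as 0 when $A=B$) falls by at least two with each swap. This number starts at no more than $2L$, so $B$ is reached within $L$ swaps. ∎

*Proof of the Theorem.* We may assume $L\ge1$, since otherwise $N=1$.

Every matrix in $\Omega$ has a position that is not a checkerboard. Indeed, a row or column of length at least three contains two equal entries, and the 2 × 2 checkerboards are excluded. A trial in such a position does nothing, so the routes of the Lemma can be padded: *for all $A,B\in\Omega$, some sequence of exactly $L$ trials takes $A$ to $B$.*

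Write $sA$ for the result of a trial on $A$ in position $s$. Since $s(sA)=A$, the only matrix that this trial takes to $A$ is $sA$. Therefore

$$
p_{t+1}(A)=\frac1K\sum_s p_t(sA).
$$

The deviations $q_t(A)=p_t(A)-1/N$ satisfy the same relation, so their maximum $M_t$ is nonincreasing. Iterating the relation gives

$$
q_{t+L}(A)=\frac1{K^L}\sum_{s_1,\dots,s_L}q_t(s_L\cdots s_1A).
$$

The deviations sum to zero, so $M_t\ge0$ and $q_t(B)\le0$ for some $B$. For every $A$, this $B$ occurs among the matrices $s_L\cdots s_1A$. Thus one of the $K^L$ terms is at most 0 and the rest are at most $M_t$, whence

$$
M_{t+L}\le\left(1-K^{-L}\right)M_t .
$$

It follows that $M_t\to0$. Since the deviations sum to zero, each lies between $-(N-1)M_t$ and $M_t$, so they all tend to 0. ∎

## APPENDIX B

### *Proof that sum-of-squares reduction stops*

*Proof of the Proposition.* Let $A\ne B$ be a nonnegative integer matrix with the totals of $B$, and let $i$ be the working row. Let $\mu$ be the largest entry of row $i$ of $A$, and let $S$ be the set of columns where that row equals $\mu$. We have $\mu\ge1$, since a row with total zero is correct.

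The sum of row $i$ over $S$ is larger in $A$ than in $B$. For $\mu=1$ this holds as in Appendix A, and for $\mu\ge2$ it holds because no entry of $B$ exceeds 1. By the column totals, some row $k>i$ has a smaller sum over $S$ in $A$ than in $B$, and hence a larger sum outside $S$. Choose $j\in S$ with $a_{kj}<b_{kj}$ and $l\notin S$ with $a_{kl}>b_{kl}$. Then $a_{kj}=0$, $b_{kj}=1$, and

$$
a_{ij}=\mu\ge1,\qquad a_{kl}\ge1,\qquad
a_{ij}+a_{kl}-a_{il}-a_{kj}\ge\mu+1-(\mu-1)=2 .
$$

So the quasi-swap that lowers $a_{ij}$ and $a_{kl}$ is allowed.

Call a cell a *gap* if it is 0 in $A$ and 1 in $B$. The quasi-swap fills the gap $(k,j)$, creates none at $(k,l)$ because $a_{kl}-1\ge b_{kl}$, and otherwise changes only row $i$. The number of gaps below the working row (taken as 0 when $A=B$) therefore falls with each repetition. It starts at no more than $L$, so $B$ is reached within $L$ quasi-swaps.

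Consequently, from any current matrix, the random procedure stops within the next $L$ steps with probability at least $K^{-L}$. The probability that it is still running after $rL$ steps is at most $(1-K^{-L})^r$, which tends to 0. ∎
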